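\documentclass{amsart}

\usepackage{amssymb}
\usepackage{paralist}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title[Generic linear convergence of the exchange method]
{Generic linear convergence of the exchange method for semi-infinite polynomial programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We count the iterations of the exchange method on semi-infinite polynomial
programming (SIPP) problems, assuming no convexity, constraint qualification or
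second order condition. Let $d$ be the smaller of the dimensions of the decision
set and the index set. Every problem is solved to tolerance $\epsilon$ in
$O(\epsilon^{-d/2})$ iterations. If a random affine function of size
$\sigma\ge\epsilon$ is added to the constraint, the expected number is
$O(\sigma^{-d/2}(1+\log(\sigma/\epsilon)))$, and the optimal values of the
subproblems converge linearly with probability one. When there are fewer index
variables than decision variables, both bounds are optimal among all
discretization methods. The upper bounds extend to every noncompact index set,
closed at infinity or not.
\end{abstract}
\maketitle

\section{Introduction}

A {\itshape semi-infinite polynomial programming} (SIPP) problem has the form
\[
(P):\left\{
\begin{aligned}
f^*:=\min_{x\in X}&\ f(x)\\
\text{s.t.}&\ g(x,u)\ge 0,\ \forall~u\in U,
\end{aligned}\right.
\]
with
\[
\begin{aligned}
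X&=\{x\in\RR^n\mid \theta_1(x)\ge0,\ldots,\theta_{m_2}(x)\ge0\},\\
U&=\{u\in\RR^p\mid h_1(u)\ge0,\ldots,h_{m_1}(u)\ge0\},
\end{aligned}
\]
and real polynomials $f,g,\theta_i,h_j$. We take $X$ compact and scale $x$ so
that $X$ lies in the unit ball. Both $X$ and $U$ are infinite, so
\[
d:=\min\{\dim X,\dim U\}\ge 1.
\]

The standard global method for such problems is the exchange method of
Blankenship and Falk \cite{BF}; see also \cite{HK}. It minimizes $f$ subject to
finitely many of the constraints, adds a most violated constraint, and repeats.
Wang and Guo \cite{WG} implemented it for $(P)$ with the SDP relaxations of
\cite{Las,Nie}. Their convergence theorem \cite[Theorem 3.4]{WG} says that, for
compact $U$ and globally solved subproblems, the method either stops at a
solution or has only solutions as limit points. It gives no rate. They treat a
noncompact $U$ by homogenization, under the hypothesis that $U$ is closed at
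$\infty$ \cite[Theorem 4.6]{WG}. This hypothesis recurs in \cite{GS,HNY}, and
other sufficient conditions for unbounded sets appear in \cite{JDM}. Hu and Nie
\cite{HN} extended the asymptotic convergence to index sets depending on $x$.

For nonconvex problems, the known bounds on the number of iterations are powers
of the feasibility tolerance $\epsilon$. Mutapcic and Boyd \cite{MB} proved
$O(\epsilon^{-n})$ by a packing argument. Turan, J\"aschke and Kannan \cite{TJK}
obtained $O(\epsilon^{-\min\{n,p\}})$ for a variant that optimizes the
discretization. Smoothness is known to halve such exponents in related settings:
polyhedral approximation \cite{Dud}, fixed grids on regular index sets
\cite{Still}, and cutting planes for DC programs \cite{Pir}. Better rates have
needed more structure. Oustry and Cerulli \cite{OC} proved an $O(1/k)$ rate for
convex problems with a strongly convex objective. Flinth, de Gournay and Weiss
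\cite{FGW} proved eventual linear convergence for a class of convex problems,
assuming finitely many active indices, all nondegenerate. Seidel and K\"ufer
\cite{SK} modified the method to get local quadratic convergence, assuming the
reduction ansatz, a constraint qualification, strong stability and a unique
active index for each constraint.

We show that the unmodified method typically needs only logarithmically many
iterations, whatever $f$, $X$ and $U$ are. Identify
$z=(z_0,\ldots,z_n)\in\RR^{n+1}$ with the affine function
$z(x)=z_0+z_1x_1+\cdots+z_nx_n$. Let $(P_z)$ be the problem $(P)$ with $g$
replaced by
\[
g_z(x,u):=g(x,u)+z(x).
\]
For compact $U$, Theorem \ref{th:main} bounds the number of iterations on
$(P_z)$ by
\begin{enumerate}[\upshape (a)]
\item $O(\epsilon^{-d/2})$ for every $z$, including $z=0$;
\item $O\big(\sigma^{-d/2}(1+\log(\sigma/\epsilon))\big)$ on average over
$z\in[-\sigma,\sigma]^{n+1}$, for $\epsilon\le\sigma\le1$;
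\item $O(\log(1/\epsilon))$ for every $z$ outside a closed set of measure zero.
\end{enumerate}
Parts (b) and (c) are the main contribution. To our knowledge they are the first
logarithmic bounds for the exchange method on general nonconvex problems. The
sets $X$ and $U$ may be singular, and there may be infinitely many active
indices. Such degeneracies survive the perturbation, which changes neither these
sets nor the minimizers of $g(x,\cdot)$. For $p<n$, no discretization method can
improve (a) or (b) by more than a constant factor. We also remove the hypothesis
that $U$ is closed at $\infty$. As in \cite[Theorem 3.4]{WG}, the polynomial
subproblems are assumed to be solved globally. We count these subproblems and do
not bound the size of their SDP relaxations.

Part (b) is a smoothed bound in the sense of Spielman and Teng \cite{ST}; see
\cite{CC} for logarithmic smoothed bounds for local methods. The device of
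perturbing only the constraint, and viewing the objective as a fixed ranking of
the points, comes from work of Beier and V\"ocking \cite{BV} in discrete
optimization. Our use of caps and their shrunken copies is modeled on cap
coverings of convex bodies \cite{ELR,BL}. The new step is a measure preserving
change of variables in the space of perturbations (Lemma \ref{lem:average}).

Section \ref{sec:tools} proves the estimates behind the iteration counts.
Section \ref{sec:compact} contains the algorithm, the main theorem and the lower
bounds. Section \ref{sec:noncompact} treats noncompact index sets. The standard
facts that we quote are stated in Appendix \ref{app}.

\vspace{8pt}\noindent{\bf Notation.} We write $[N]=\{1,\ldots,N\}$, $B_n$ for the
closed unit ball of $\RR^n$, $\|\cdot\|$ for the Euclidean or operator norm,
$\vol$ for Lebesgue measure and $\one_A$ for the indicator of $A$. Cubes have
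sides parallel to the axes. The letter $C$ denotes positive constants that may
change from line to line. They depend only on $n$, $p$, $\deg g$, and the number
and degrees of the polynomials describing $X$ and $U$. In particular, they do not
depend on $f$ or on any coefficient.

\section{Packing and averaging estimates}\label{sec:tools}

In this section and the next, $U$ may be any bounded infinite semialgebraic set.
We never use that it is closed, which will matter in Section
\ref{sec:noncompact}. Fix $M>0$ with
\begin{equation}\label{eq:M}
|g|\le M,\quad \|\nabla_xg\|\le M,\quad \|\nabla_x^2g\|\le M
\qquad\text{on }B_n\times U.
\end{equation}
In this section we assume $M=1$. Define
\[
v(x):=\inf_{u\in U}g(x,u),\qquad v_z(x):=v(x)+z(x),\qquad
D(x,u):=g(x,u)-v(x).
\]
The function $v$ is semialgebraic and $1$-Lipschitz on $B_n$. A point $x\in X$ is
feasible for $(P_z)$ exactly when $v_z(x)\ge0$, and we call it
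{\itshape $\epsilon$-feasible} when $v_z(x)\ge-\epsilon$. The gap $D$ is
nonnegative and equals $g_z-v_z$ for every $z$.

For $x,y\in X$, write $y\preceq x$ if $(f(y),y_1,\ldots,y_n)$ is
lexicographically at most $(f(x),x_1,\ldots,x_n)$. This is a semialgebraic total
order, and every nonempty compact subset of $X$ has a least element.

\subsection{A packing estimate}

\begin{lemma}\label{lem:pack}
Let $0<\delta\le T$. Suppose that $(x^k,u^k)\in X\times U$, $k\in[N]$, satisfy
\begin{equation}\label{eq:chain}
D(x^k,u^k)\le\delta/2\ \text{ for all }k,\qquad
D(x^l,u^k)\ge\delta\ \text{ for all }k<l,
\end{equation}
and $D(x^l,u^k)\le T$ for all $k,l$. Then $N\le C(T/\delta)^{d/2}$.
\end{lemma}

\begin{proof}
Write $D(x,u)=\langle a(x),b(u)\rangle$ with $a(x),b(u)\in\RR^q$. Here $a(x)$
lists the monomials in $x$ of degree at most $\deg g$, followed by $v(x)$, and
$b(u)$ lists the corresponding coefficients of $g(\cdot,u)$, followed by $-1$.
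If $d=\dim U$, put $\alpha_k=a(x^k)$, $\beta_k=b(u^k)$ and $\Gamma=b(U)$.
Otherwise put $\alpha_k=b(u^k)$, $\beta_k=a(x^k)$ and $\Gamma=a(X)$. By
Proposition \ref{prop:sa}, $\Gamma$ is semialgebraic, of dimension at most $d$
and complexity at most $C$. In both cases $\alpha_k\ne0$, $\beta_k\in\Gamma$,
$\langle\alpha_k,\cdot\rangle\ge0$ on $\Gamma$, and
\[
\langle\alpha_k,\beta_k\rangle\le\frac\delta2,\qquad
\langle\alpha_k,\beta_l\rangle\le T,\qquad
\max\{\langle\alpha_k,\beta_l\rangle,\langle\alpha_l,\beta_k\rangle\}\ge\delta
\quad(k\ne l).
\]

We first change coordinates. Among the $\alpha_k$, choose a basis
$\alpha_{k_1},\ldots,\alpha_{k_r}$ of their span whose parallelepiped has the
largest volume (a barycentric spanner \cite{AK}). By Cramer's rule,
$\alpha_k=\sum_i\lambda_{k,i}\alpha_{k_i}$ with $\lambda_k\in[-1,1]^r$. Let
\[
\Pi(\beta):=T^{-1}\big(\langle\alpha_{k_i},\beta\rangle\big)_{i\in[r]},\qquad
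A:=\Pi(\Gamma)\cap[0,1]^r.
\]
Then $\langle\lambda_k,\Pi(\beta)\rangle=\langle\alpha_k,\beta\rangle/T$, so
$\langle\lambda_k,\cdot\rangle\ge0$ on the closure $\overline A$. The set $A$
contains every $\Pi(\beta_k)$, and it has dimension at most $d$ and complexity at
most $C$.

Theorem \ref{th:YG} covers $A$ by the images of at most $C$ maps
$\phi:(0,1)^d\to A$ with bounded derivatives of order at most two. It suffices to
count the $k$ for which $\Pi(\beta_k)$ lies in the image of one such $\phi$.
Extend $\phi$ and its derivative continuously to $[0,1]^d$, and put
\[
\psi(t):=\phi(\sin^2t_1,\ldots,\sin^2t_d),\qquad
F_k(t):=\langle\lambda_k,\psi(t)\rangle,\qquad t\in\RR^d.
\]
Each $F_k$ is nonnegative on $\RR^d$ and has an $L$-Lipschitz gradient, with a
common constant $0<L\le C$. Evaluating $F_k$ at $t-\nabla F_k(t)/L$ gives
$\|\nabla F_k(t)\|^2\le2LF_k(t)$. Hence, for all $t,t'$,
\[
F_k(t')\le F_k(t)+\sqrt{2LF_k(t)}\,\|t'-t\|+\frac L2\|t'-t\|^2
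=\Big(\sqrt{F_k(t)}+\sqrt{L/2}\,\|t'-t\|\Big)^2.
\]
Choose $t^k\in[0,\pi/2]^d$ with $\psi(t^k)=\Pi(\beta_k)$. Any two distinct
indices can be named $k,l$ so that $F_k(t^l)\ge\delta/T$, while
$F_k(t^k)\le\delta/(2T)$. Therefore
\[
\|t^l-t^k\|\ge(\sqrt2-1)\sqrt{\delta/(LT)}.
\]
The cube $[0,\pi/2]^d$ holds at most $C(T/\delta)^{d/2}$ points with this
separation.
\end{proof}

\subsection{Caps}

To apply Lemma \ref{lem:pack} with a small $T$, we need a criterion for a nearly
minimizing index at $x$ to be nearly minimizing at $y$. Let $\BB:=2B_n$, and let
$\mu$ be Lebesgue measure on $\BB$, scaled so that $\mu(\BB)=1$. For $x\in X$ and
$s\in\BB$, define
\begin{gather*}
\omega(x):=\tfrac12\|x\|^2-v(x),\qquad
\omega^*(s):=\max_{y\in X}\ \big(\langle s,y\rangle-\omega(y)\big),\\
\Delta(x,s):=\omega(x)+\omega^*(s)-\langle s,x\rangle.
\end{gather*}
Then $|\omega^*|\le4$ on $\BB$. The function $\Delta$ is continuous and
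nonnegative, and it is convex and $2$-Lipschitz in $s$. Given $0<T\le1$, the
{\itshape cap} of $x$ and its measure are
\[
K(x):=\{s\in\BB\mid\Delta(x,s)<T\},\qquad V(x):=\mu(K(x)).
\]
None of these objects depends on $z$.

\begin{lemma}\label{lem:caps}
Let $0<T\le1$ and $x,y\in X$.
\begin{enumerate}[\upshape (a)]
\item The function $V$ is lower semicontinuous, $(T/8)^n\le V(x)\le1$, and
\[
\mu\{s\in\BB\mid\Delta(x,s)<iT\}\le i^nV(x)\qquad\text{for all }i\ge1.
\]
\item Let $K'(x)$ be the set obtained by shrinking $K(x)$ by the factor $1/2$
about its centroid. If $K'(x)\cap K'(y)\ne\emptyset$ and $u\in U$ satisfies
$D(x,u)<T$, then $D(y,u)\le4(n+1)T$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $u\in U$ let $s_u:=x-\nabla_xg(x,u)\in\BB$. For every $y\in X$,
\[
\Delta(y,s_u)-\Delta(x,s_u)
=\langle\nabla_xg(x,u),y-x\rangle+\tfrac12\|y-x\|^2-v(y)+v(x).
\]
So Taylor's formula and \eqref{eq:M} give
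\begin{equation}\label{eq:taylor}
0\le D(y,u)\le D(x,u)+\Delta(y,s_u)-\Delta(x,s_u).
\end{equation}
Applying this to a point $y$ with $\Delta(y,s_u)=0$, we get
\begin{equation}\label{eq:su}
\Delta(x,s_u)\le D(x,u).
\end{equation}

(a) Since $\inf_uD(x,u)=0$, there is $s_0\in\BB$ with $\Delta(x,s_0)=0$, and
hence $\Delta(x,\cdot)\le8$ on $\BB$. By convexity, shrinking $\BB$ about $s_0$
by any factor less than $T/8$ gives a subset of $K(x)$. So does shrinking
$\{s\in\BB\mid\Delta(x,s)<iT\}$ about $s_0$ by the factor $1/i$. This proves the
inequalities. Lower semicontinuity follows from Fatou's lemma.

(b) The function $\ell(s):=\Delta(y,s)-\Delta(x,s)+T$ is affine, and it is
nonnegative on $K(x)$. Take $s'\in K'(x)\cap K'(y)$. As $s'\in K(y)$, we have
$\ell(s')\le2T$. Also, $s'$ is the midpoint of the centroid $\bar s$ of $K(x)$
and a point of $K(x)$, so $\ell(\bar s)\le2\ell(s')\le4T$. By Proposition
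\ref{prop:centroid}, $\ell\le4(n+1)T$ on $K(x)$. Now $s_u\in K(x)$ by
\eqref{eq:su}, and \eqref{eq:taylor} gives
$D(y,u)\le D(x,u)+\ell(s_u)-T\le4(n+1)T$.
\end{proof}

\subsection{An averaging estimate}

Fix $0<\delta\le\sigma\le1$ and use caps with $T:=\delta/\sigma$. Let
\[
R(z):=\{x\in X\mid v_z(x)\ge-2\delta,\ \ v_z(y)<0\text{ for all }y\in X
\text{ with }y\preceq x\}.
\]
These are the nearly feasible points that precede all feasible points. Sort the
caps by size, putting $j(x):=\lfloor\log_2(1/V(x))\rfloor$. By Lemma
\ref{lem:caps}(a), $j(\cdot)$ is upper semicontinuous and takes values in
$\{0,\ldots,J\}$, where $J:=\lfloor n\log_2(8/T)\rfloor$. Since $T\log_2(8/T)$
increases on $(0,1]$, we have $JT\le3n$. Define
\[
\Omega_j(z):=\bigcup\{K(x)\mid x\in R(z),\ j(x)=j\},\qquad
S(z):=\sum_{j=0}^J2^j\mu(\Omega_j(z)).
\]
One can think of $S(z)$ as the number of essentially different caps of points of
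$R(z)$. Its average is bounded in terms of $n$ alone.

\begin{lemma}\label{lem:average}
For every cube $Q\subset\RR^{n+1}$ of side $2\sigma$,
\[
\int_QS(z)\,dz\le c_n\vol(Q),\qquad
c_n:=8\,(3n+5)\,3^n\sum_{i\ge1}i^n2^{-i}.
\]
\end{lemma}

\begin{proof}
Let $\Omega_j:=\{(z,s)\in Q\times\BB\mid s\in\Omega_j(z)\}$. This is a projection
of a Borel set of triples $(z,s,x)$. It is therefore Lebesgue measurable
\cite[Theorem 21.10]{Kec}, as are its sections and its images under continuous
maps. For $s\in\BB$ and $0\le j\le J$, consider the affine function
\[
\tau_{s,j}(y):=\sigma\big(\langle s,y\rangle-\omega^*(s)\big)-\delta j,
\]
viewed as a vector in $\RR^{n+1}$. Its linear coefficients are at most $2\sigma$
in absolute value. Its constant term is at most $(3n+4)\sigma$ in absolute value,
because $\delta j\le\sigma TJ\le3n\sigma$. So all the translates $Q+\tau_{s,j}$
lie in one box $Q'$ with $\vol(Q')=(3n+5)3^n\vol(Q)$. For each fixed $s$ and $j$,
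substitute $z'=z+\tau_{s,j}$. Tonelli's theorem gives
\begin{equation}\label{eq:shear}
\int_QS(z)\,dz=\int_{Q'}\ \sum_{j=0}^J2^j\,
\mu\{s\in\BB\mid(z'-\tau_{s,j},s)\in\Omega_j\}\ dz'.
\end{equation}
It remains to bound the integrand on the right by $8\sum_{i\ge1}i^n2^{-i}$.

Fix $z'\in Q'$ and define
\[
H(y):=v(y)+z'(y)-\sigma\omega(y)+\delta j(y),\qquad
Y:=\{y\in X\mid H(y)\ge-3\delta\}.
\]
The function $H$ is upper semicontinuous, so $Y$ is compact. If $Y$ is nonempty,
let $\bar y$ be its least element for $\preceq$. The point $\bar y$ depends on
$z'$, but not on $s$ or $j$.

Suppose that $(z,s)\in\Omega_j$, where $z=z'-\tau_{s,j}$. By the definitions,
\begin{equation}\label{eq:H}
H(y)=v_z(y)-\sigma\Delta(y,s)+\delta\,(j(y)-j)\qquad\text{for all }y\in X.
\end{equation}
There is $x\in R(z)$ with $j(x)=j$ and $\Delta(x,s)<T$. Since $\sigma T=\delta$,
identity \eqref{eq:H} gives $H(x)\ge-3\delta$, that is, $x\in Y$. In particular,
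the integrand vanishes when $Y$ is empty. Moreover $\bar y\preceq x$, so
$v_z(\bar y)<0$ by the definition of $R(z)$. Now use \eqref{eq:H} at $\bar y$,
together with $H(\bar y)\ge-3\delta$, to get
\[
\Delta(\bar y,s)<iT,\qquad\text{where }i:=j(\bar y)+3-j.
\]
As $\Delta\ge0$, the integer $i$ is at least $1$. By Lemma \ref{lem:caps}(a) and
$2^{j(\bar y)}V(\bar y)\le1$, the integrand in \eqref{eq:shear} is at most
\[
\sum_{i\ge1}2^{j(\bar y)+3-i}\,i^nV(\bar y)\le8\sum_{i\ge1}i^n2^{-i}.\qedhere
\]
\end{proof}

\section{SIPP with a bounded index set}\label{sec:compact}

We now apply these estimates to the exchange method. The constant $M$ in
\eqref{eq:M} is again arbitrary.

\subsection{The algorithm and its convergence}

We allow some freedom in the choice of new indices, so that one analysis covers
both the algorithm of \cite{WG} and its extension in Section
\ref{sec:noncompact}.

\begin{alg}\label{alg:exchange} Exchange method for $(P_z)$

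\noindent\textbf{Input:} The data $f,g,X,U,z$ and a tolerance $\epsilon\ge0$.

\noindent\textbf{Output:} An $\epsilon$-feasible point whose objective value is
at most the optimal value $f_z^*$ of $(P_z)$, or a report that $(P_z)$ is
infeasible.
\begin{enumerate}[\itshape Step 1]
\item Take a finite, possibly empty, set $W_0\subset U$. Put $k=0$.
\item Solve
\[
\min_{x\in X}\ f(x)\quad\text{s.t.}\ g_z(x,u)\ge0,\ \forall~u\in W_k.
\]
If this problem is infeasible, report infeasibility and stop. Otherwise let $x^k$
be its lexicographically least global minimizer.
\item If $v_z(x^k)\ge-\epsilon$, return $x^k$ and stop. Otherwise find
$u^k\in U$ with $g_z(x^k,u^k)\le\frac34v_z(x^k)$.
\item Let $W_{k+1}$ be any finite subset of $U$ containing $W_k\cup\{u^k\}$.
Increase $k$ by one and return to Step 2.
\end{enumerate}
\end{alg}

\begin{remark}\label{rk:WG}
The method of \cite[Algorithm 3.1]{WG} computes all minimizers $x$ of the problem
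in Step 2. It stops if one of them is $\epsilon$-feasible, and otherwise adds the
minimizers of $g_z(x,\cdot)$ for each of them. The lexicographically least $x$ is
among those treated. Thus, until it stops, a run of that method is a run of
Algorithm \ref{alg:exchange}, and the upper bounds below apply to it unchanged.
\end{remark}

Call a finite sequence of pairs $(x^k,u^k)\in X\times U$ a {\itshape trace} for
$z$ if
\begin{enumerate}[\upshape (T1)]
\item $v_z(y)<0$ for all $k$ and all $y\in X$ with $y\preceq x^k$;
\item $g_z(x^k,u^k)\le\frac34v_z(x^k)$ for all $k$;
\item $g_z(x^l,u^k)\ge0$ for all $k<l$.
\end{enumerate}
Its {\itshape violations} are the numbers $\nu_k:=-v_z(x^k)>0$. A subsequence of
a trace is a trace. Let $N(z,\epsilon)$ be the supremum of the lengths of the
traces for $z$ whose violations all exceed $\epsilon$. Each set
$\{z\mid N(z,\epsilon)\ge m\}$ is semialgebraic, so $N(\cdot,\epsilon)$ is
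measurable.

\begin{prop}\label{prop:trace}
In any run of Algorithm \ref{alg:exchange},
$f(x^0)\le f(x^1)\le\cdots\le f_z^*$, and every finite initial segment of the
pairs $(x^k,u^k)$ is a trace with violations greater than $\epsilon$. Hence Step
4 is executed at most $N(z,\epsilon)$ times.
\end{prop}

\begin{proof}
The feasible sets in Step 2 decrease and contain the feasible set of $(P_z)$,
which gives the inequalities. The point $x^k$ is the least element of the $k$-th
of these sets for $\preceq$. So if $y\preceq x^k$ is feasible for $(P_z)$, then
$y=x^k$ and the algorithm stops before choosing $u^k$. This proves (T1).
Properties (T2) and (T3) hold by construction.
\end{proof}

Our main result is the following.

\begin{theorem}\label{th:main}
Let $U$ be bounded, let $M$ satisfy \eqref{eq:M}, and let
$d=\min\{\dim X,\dim U\}$.
\begin{enumerate}[\upshape (a)]
\item For every $z\in\RR^{n+1}$ and $0<\epsilon\le M$,
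\[
N(z,\epsilon)\le C\,(M/\epsilon)^{d/2}.
\]
\item For $0<\epsilon\le\sigma\le M$ and every cube $Q\subset\RR^{n+1}$ of side
$2\sigma$,
\[
\frac1{\vol(Q)}\int_QN(z,\epsilon)\,dz\le
C\Big(\frac M\sigma\Big)^{d/2}\Big(1+\log\frac\sigma\epsilon\Big).
\]
\item There is a closed set $E\subset\RR^{n+1}$ of measure zero such that each
$z\notin E$ has a constant $c_z>0$ with
\[
N(z,\epsilon)\le c_z\big(1+\log(M/\epsilon)\big)\qquad
\text{for all }0<\epsilon\le M.
\]
If moreover $(P_z)$ is feasible, with solution set $X_z^*$, then there are $c>0$
and $\rho\in(0,1)$ such that all iterates of all runs of Algorithm
\ref{alg:exchange} satisfy
\[
0\le f_z^*-f(x^k)\le c\rho^k,\qquad
\min_{l\le k}\ \dist(x^l,X_z^*)\le c\rho^k.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Dividing $g,z,\sigma,\epsilon$ by $M$, we may assume $M=1$. By (T2) and (T3),
every trace satisfies
\begin{equation}\label{eq:tracegap}
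D(x^k,u^k)\le\nu_k/4,\qquad D(x^l,u^k)\ge\nu_l\quad(k<l).
\end{equation}
Since $D\le2$, only its first violation can exceed $2$. Let $N_\delta(z)$ be the
supremum of the lengths of the traces for $z$ with all violations in
$(\delta,2\delta]$. Splitting a trace by the size of its violations gives
\begin{equation}\label{eq:split}
N(z,\epsilon)\le1+\sum_{i\ge0,\ 2^i\epsilon<2}N_{2^i\epsilon}(z).
\end{equation}
By \eqref{eq:tracegap}, a trace with violations in $(\delta,2\delta]$ satisfies
\eqref{eq:chain}.

(a) Lemma \ref{lem:pack} with $T=2$ yields
\begin{equation}\label{eq:worst}
N_\delta(z)\le C\delta^{-d/2}\qquad(0<\delta<2).
\end{equation}
Insert this in \eqref{eq:split} and sum the geometric series.

(b) Let $\delta\le\sigma$ and $T=\delta/\sigma$. Take a trace
$(x^k,u^k)_{k\in[N]}$ for $z$ with violations in $(\delta,2\delta]$. By (T1),
every $x^k$ lies in $R(z)$. For $s\in\BB$, put
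$I(s):=\{k\in[N]\mid s\in K'(x^k)\}$. Since $D(x^k,u^k)\le\delta/2<T$, Lemma
\ref{lem:caps}(b) shows that $D(x^l,u^k)\le4(n+1)T$ for all $k,l\in I(s)$.
Applying Lemma \ref{lem:pack} to this subsequence, we get
\[
|I(s)|\le C(T/\delta)^{d/2}=C\sigma^{-d/2}.
\]
We have $\mu(K'(x^k))=2^{-n}V(x^k)$, $1/V(x^k)<2^{j(x^k)+1}$ and
$K'(x^k)\subseteq\Omega_{j(x^k)}(z)$. Therefore
\[
N=\int_\BB\sum_{k\in I(s)}\frac{2^n}{V(x^k)}\,d\mu(s)
\le C\sigma^{-d/2}\int_\BB\sum_{j=0}^J2^j\one_{\Omega_j(z)}(s)\,d\mu(s)
=C\sigma^{-d/2}S(z).
\]
Taking the supremum over traces and using Lemma \ref{lem:average}, we obtain
\begin{equation}\label{eq:scale}
\int_QN_\delta(z)\,dz\le C\sigma^{-d/2}\vol(Q)\qquad(0<\delta\le\sigma\le1).
\end{equation}
At most $1+\log_2(\sigma/\epsilon)$ terms of \eqref{eq:split} have
$2^i\epsilon\le\sigma$, and \eqref{eq:scale} bounds the average of each. By
\eqref{eq:worst}, the remaining terms add up to at most $C\sigma^{-d/2}$. This
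proves (b).

(c) For each integer $m\ge1$, the set $\{(z,\delta)\mid N_\delta(z)\ge m\}$ is
semialgebraic. Hence so is
\[
E_m:=\{z\mid N_\delta(z)\ge m\text{ for all sufficiently small }\delta>0\}.
\]
Let $Q$ be a cube of side $2$. Fatou's lemma and \eqref{eq:scale} give
\[
m\vol(E_m\cap Q)\le\int_Q\liminf_{i\to\infty}N_{1/i}(z)\,dz\le C\vol(Q).
\]
By Proposition \ref{prop:sa}(b), $\overline{E_m}\setminus E_m$ has measure zero.
So the closed set $E:=\bigcap_m\overline{E_m}$ has measure zero.

Fix $z\notin E$, and choose $m$ with $z\notin E_m$. The set
$\{\delta>0\mid N_\delta(z)\ge m\}$ is a finite union of points and intervals,
and it contains no interval $(0,\delta')$. It is therefore disjoint from some
interval $(0,\delta_0)$. In \eqref{eq:split}, each term with
$2^i\epsilon<\delta_0$ is less than $m$, and the others add up to at most
$C\delta_0^{-d/2}$. This gives the bound on $N(z,\epsilon)$.

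Now let $(P_z)$ be feasible, and consider a run that reaches $x^k$. Put
\[
\nu:=\min_{l\le k}\max\{0,-v_z(x^l)\},
\]
and let $x^l$ attain the minimum. If $\nu>0$, the first $k$ pairs form a trace
with violations greater than $\epsilon':=\min\{\nu/2,1\}$. Hence
$k\le c_z(1+\log(1/\epsilon'))$. Since $\nu\le\max_X|v_z|$, in all cases
$\nu\le c'e^{-k/c_z}$, with $c'$ independent of $k$ and of the run. The
continuous semialgebraic function $\max\{0,-v_z,f-f_z^*\}$ on $X$ has zero set
$X_z^*$, and its value at $x^l$ is $\nu$. By Proposition \ref{prop:sa}(c),
$\dist(x^l,X_z^*)\le c''\nu^\kappa$ for some $c'',\kappa>0$ depending only on
$(P_z)$. Finally, $f$ is Lipschitz on $B_n$ and
$f(x^l)\le f(x^k)\le f_z^*$. Both estimates follow, with $\rho=e^{-\kappa/c_z}$.
\end{proof}

Part (a) contains \cite[Theorem 3.4]{WG}. Indeed, it shows that $v_z(x^k)\to0$
along any infinite run with $\epsilon=0$. Every limit point is then feasible, and
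it is optimal by Proposition \ref{prop:trace}.

\begin{remark}
The lexicographic rule is used only for (T1), and (T1) is automatic when
$f(x^k)<f_z^*$. With arbitrary minimizers in Step 2, $N(z,\epsilon)$ therefore
still bounds the number of iterations completed before the method stops or its
lower bound becomes exact.
\end{remark}

\subsection{Lower bounds}

Call a finite set $W\subset U$ {\itshape $\epsilon$-sufficient} for $(P_z)$ if
the problem with index set $W$ has a global minimizer that is
$\epsilon$-feasible for $(P_z)$. A discretization method must build such a set
in order to stop on a feasible problem. The next bound holds for every
$\epsilon$-sufficient set, even one chosen with knowledge of the solution.

\begin{prop}\label{prop:lower}
Let $1\le p<n$, $0<\epsilon\le\sigma\le1/(1200n)$ and $\gamma:=100n\sigma$.
Write $x=(y,t)\in\RR^{n-1}\times\RR$, and let $y'$ consist of the first $p$
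coordinates of $y$. Take
\[
X=B_n,\quad U=B_p,\quad f(x)=t,\quad
g(x,u)=\|y'-u\|^2+\gamma\,(t-\|y\|^2).
\]
For every $z\in[-\sigma,\sigma]^{n+1}$, the problem $(P_z)$ is feasible, and
every $\epsilon$-sufficient set satisfies
\[
|W|\ge\frac p2\,(2700\,n\sigma)^{-p/2}\log\frac{25n\sigma}\epsilon.
\]
\end{prop}

\begin{proof}
Here $v(x)=\gamma(t-\|y\|^2)$ on $X$, so $g_z(x,u)=\|y'-u\|^2+v_z(x)$.
Completing the square gives
\[
v_z(x)=\alpha(t-t^*)-\gamma\|y-y^*\|^2,
\]
where
\[
\alpha=\gamma+z_n,\qquad y^*=\frac{(z_1,\ldots,z_{n-1})}{2\gamma},\qquad
t^*=-\frac{z_0+\gamma\|y^*\|^2}\alpha.
\]
We have $\alpha\ge\max\{199\sigma,\gamma/2\}$, and hence $\|y^*\|\le0.005$,
$|t^*|\le0.01$ and $2\epsilon/\alpha\le0.02$. So $(y^*,t^*)$ is feasible, and the
points
\[
x_\eta:=\big(y^*+(\eta,0),\ t^*-2\epsilon/\alpha\big),\qquad
\eta\in\RR^p,\ \|\eta\|\le\tfrac12,
\]
lie in $X$. Every $\epsilon$-feasible point has $t\ge t^*-\epsilon/\alpha$. Thus
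each $x_\eta$ violates the constraint of some $u\in W$. With
$\bar u:=u-(y^*)'$, this means $\|\eta-\bar u\|^2<2\epsilon+\gamma\|\eta\|^2$.

Restrict $\eta$ to the shell $\sqrt{\epsilon/\gamma}\le\|\eta\|\le1/2$. As
$\gamma\le1/12$, we get
$\|\eta-\bar u\|<\sqrt{3\gamma}\,\|\eta\|\le\|\eta\|/2$. It follows that
\[
\tfrac23\|\bar u\|<\|\eta\|<2\|\bar u\|,\qquad
\|\eta-\bar u\|<2\sqrt{3\gamma}\,\|\bar u\|.
\]
Give the shell the measure $\|\eta\|^{-p}d\eta$. The points $\eta$ served by one
$u$ have measure at most $\vol(B_p)(27\gamma)^{p/2}$. The whole shell has measure
$\frac p2\vol(B_p)\log(\gamma/(4\epsilon))$. Dividing gives the claim.
\end{proof}

In Proposition \ref{prop:lower}, $d=p$ and one can take $M=5$. A run that starts
from $W_0=\emptyset$ and adds one index at a time ends with an
$\epsilon$-sufficient set of size at most $N(z,\epsilon)$. So for $p<n$, Theorem
\ref{th:main}(b) has the exact order in $\sigma$ and $\epsilon$ jointly. Taking
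$\sigma=\epsilon$ shows the same for (a). Since the lower bound holds on a whole
cube of $z$, the logarithm in (c) is also necessary.

\begin{example}
Let $p\ge n$, and take $X,U,f,\epsilon,\sigma,\gamma$ and $z$ as in Proposition
\ref{prop:lower}. Put $g=\|x-u'\|^2+\gamma x_n$, where $u'$ consists of the first
$n$ coordinates of $u$. Then $|z(x)|\le\gamma/50$ on $X$, the problem is
feasible, and every $\epsilon$-feasible point has $x_n>-1/2$. For an
$\epsilon$-sufficient set $W$, the balls of radius $\sqrt{2\gamma}$ about the
points $u'$, $u\in W$, must therefore cover $\{x\in B_n\mid x_n\le-1/2\}$. Hence
$|W|\ge\sigma^{-n/2}/C$. So the exponent $d/2$ in (a) and (b) is optimal for
$p\ge n$ as well. In this case we do not claim that the product in (b) is
attained.\hfill$\square$
\end{example}

\begin{example}
Perturbing only the constant term is not enough. Let $n\ge2$, $X=U=B_n$,
\[
f=-\|x\|^2,\qquad g=\tfrac14+\|u\|^2-2\langle u,x\rangle,
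\]
and $z=(z_0,0,\ldots,0)$, with $|z_0|\le1/8$ and $0<\epsilon\le1/8$. Then
$v_z=\frac14+z_0-\|x\|^2$. Each point of the sphere
$\|x\|^2=\frac14+z_0+2\epsilon$ has a smaller objective value than every
$\epsilon$-feasible point. On this sphere $g_z=\|x-u\|^2-2\epsilon$. So the balls
of radius $\sqrt{2\epsilon}$ about the points of an $\epsilon$-sufficient set $W$
cover the sphere, and $|W|\ge\epsilon^{-(n-1)/2}/C$. In particular, the set $E$
in Theorem \ref{th:main}(c) can be nonempty.\hfill$\square$
\end{example}

\subsection{Polynomial matrix inequalities}

Let $G(x)$ be a symmetric $m\times m$ matrix of polynomials, $m\ge2$, and
minimize $f$ over the points of $X$ at which $G(x)$ is positive semidefinite. As
in \cite{WG}, take $g=u^TG(x)u$ with $U$ the unit sphere. Then $v(x)$ is the
least eigenvalue of $G(x)$, Step 3 is an eigenvector computation, and $(P_z)$ has
the matrix $G(x)+z(x)I$. Theorem \ref{th:main} applies with
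$d=\min\{\dim X,m-1\}$. Thus $O(\log(1/\epsilon))$ eigenvector cuts suffice for
almost every $z$. No convexity is needed, and the least eigenvalue may have any
multiplicity.

\section{SIPP with an arbitrary index set}\label{sec:noncompact}

Let $U$ now be as in the introduction, possibly unbounded. Fix an integer
$r\ge\deg_ug$. With $\tilde u=(u_0,u)$, put
$\tilde g(x,\tilde u):=u_0^rg(x,u/u_0)$, let $\tilde h_j$ be the homogenization
of $h_j$, and define, following \cite{WG},
\[
\begin{aligned}
\widetilde U&:=\{\tilde u\in\RR^{p+1}\mid\tilde h_j(\tilde u)\ge0\ (j\in[m_1]),\
u_0\ge0,\ \|\tilde u\|^2=1\},\\
U_+&:=\{\tilde u\in\widetilde U\mid u_0>0\}.
\end{aligned}
\]
The map $u\mapsto\tilde u=(1,u)/\sqrt{1+\|u\|^2}$ is a semialgebraic bijection
from $U$ onto $U_+$, and under it
\begin{equation}\label{eq:hom}
\tilde g(x,\tilde u)=(1+\|u\|^2)^{-r/2}g(x,u).
\end{equation}
So $(P)$ is always equivalent to the problem with data $\tilde g$ and $U_+$. The
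set $U_+$ is bounded but need not be closed. Wang and Guo replace it by the
compact set $\widetilde U$. This is valid when $U_+$ is dense in $\widetilde U$,
which is what ``closed at $\infty$'' means, but it can fail otherwise.

\begin{example}[{\cite[Example 4.8]{WG}}, rescaled]\label{ex:notclosed}
Let $X=[1/2,1]$, $g=x(u_1-u_2+1)$, $r=1$ and
$U=\{u\in\RR^2\mid u_1^2(u_1-u_2)=1\}$. On $U$ we have $g=x(1+u_1^{-2})$, so all
of $X$ is feasible. Yet $(0,0,1)\in\widetilde U$ and
$\tilde g(x,(0,0,1))=-x$, so the problem with index set $\widetilde U$ is
infeasible.\hfill$\square$
\end{example}

We keep $U_+$ as the index set and use $\widetilde U$ only to carry out Step 3.
Write $\tilde g_z=\tilde g+z$ and
$\tilde v_z(x)=\inf_{\tilde u\in U_+}\tilde g_z(x,\tilde u)$. For $x\in X$ and
$\tau\ge0$, consider the polynomial optimization problem
\begin{equation}\label{eq:test}
\chi(x,\tau):=\min_{\tilde u\in\widetilde U}\
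u_0\big(\tilde g_z(x,\tilde u)+\tau\big).
\end{equation}
Its feasible set is compact and satisfies the Archimedean condition, so the
relaxations of \cite{Las} apply to it.

\begin{prop}\label{prop:test}
We have $\chi(x,\tau)<0$ if and only if $\tilde v_z(x)<-\tau$. In that case every
minimizer $\tilde u$ of \eqref{eq:test} lies in $U_+$ and satisfies
$\tilde g_z(x,\tilde u)<-\tau$.
\end{prop}

\begin{proof}
On $\widetilde U$, the objective of \eqref{eq:test} is negative exactly where
$u_0>0$ and $\tilde g_z(x,\tilde u)<-\tau$.
\end{proof}

\begin{alg}\label{alg:sep} Step 3 for an arbitrary index set

\noindent\textbf{Input:} A point $x\in X$ and a tolerance $\epsilon\ge0$.

\noindent\textbf{Output:} The conclusion $\tilde v_z(x)\ge-\epsilon$, or an index
in $U_+$.
\begin{enumerate}[\upshape I]
\item Solve \eqref{eq:test} with $\tau=\epsilon$. If the minimum is nonnegative,
report $\tilde v_z(x)\ge-\epsilon$ and stop. Otherwise let $\tilde u$ be a
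minimizer.
\item Solve \eqref{eq:test} with $\tau=-\frac43\tilde g_z(x,\tilde u)$. If the
minimum is nonnegative, return $\tilde u$. Otherwise replace $\tilde u$ by a
minimizer and repeat this step.
\end{enumerate}
\end{alg}

\begin{theorem}\label{th:noncompact}
Let $U$ be any infinite basic closed semialgebraic set. Apply Algorithm
\ref{alg:exchange} to the data $f,\tilde g,X,U_+,z$, with Algorithm \ref{alg:sep}
as Step 3. The problem being solved is
\[
\min_{x\in X}\ f(x)\quad\text{s.t.}\
g(x,u)+z(x)(1+\|u\|^2)^{r/2}\ge0,\ \forall~u\in U,
\]
which is $(P)$ when $z=0$. Then the following hold.
\begin{enumerate}[\upshape (a)]
\item Algorithm \ref{alg:sep} terminates and carries out Step 3 correctly. If
$0<\epsilon\le\Lambda$ and $|\tilde g_z|\le\Lambda$ on $X\times U_+$, it solves
at most $2+\log_{4/3}(\Lambda/\epsilon)$ problems \eqref{eq:test}.
\item All conclusions of Theorem \ref{th:main} hold, with the same $d$ and with
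$M$ defined by \eqref{eq:M} for $\tilde g$ on $B_n\times U_+$.
\item For $z=0$ and $\epsilon=0$, the method detects that $(P)$ is infeasible, or
stops at a solution of $(P)$, or generates an infinite sequence whose limit
points all solve $(P)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The form of the problem follows from \eqref{eq:hom}. By Proposition
\ref{prop:test}, Step I stops exactly when $\tilde v_z(x)\ge-\epsilon$. Otherwise
it gives $\tilde u\in U_+$ with $-\tilde g_z(x,\tilde u)>\epsilon$. Each
replacement in Step II keeps $\tilde u$ in $U_+$ and multiplies this positive
number by more than $4/3$. As $\tilde g_z$ is bounded, the procedure terminates,
with the stated count. On termination,
$\tilde v_z(x)\ge\frac43\tilde g_z(x,\tilde u)$ by Proposition \ref{prop:test},
which is the inequality required in Step 3. This proves (a).

The set $U_+$ is bounded and semialgebraic, has complexity at most $C$, and
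satisfies $\dim U_+=\dim U$. So Theorem \ref{th:main} applies to it, which gives
(b). For (c), a finite run ends correctly by Proposition \ref{prop:trace}. Along
an infinite run, $\tilde v_0(x^k)\to0$ by Theorem \ref{th:main}(a), and
$f(x^k)\le f^*$. Since $\tilde v_0$ is continuous, every limit point is feasible
and hence optimal.
\end{proof}

In Example \ref{ex:notclosed}, $u_0\tilde g\ge0$ on $X\times\widetilde U$. So for
$z=0$ the method accepts its first iterate, which is a true minimizer.

\appendix
\section{Semialgebraic sets and convex bodies}\label{app}

We say that a semialgebraic set $A\subseteq\RR^q$ has {\itshape complexity} at
most $\beta$ if $q\le\beta$ and $A$ is a Boolean combination of sign conditions
on at most $\beta$ polynomials of degree at most $\beta$. The following facts are
in \cite[Chapter 2]{BCR} and \cite[Chapter 14]{BPR}.

\begin{prop}\label{prop:sa}
\leavevmode
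\begin{enumerate}[\upshape (a)]
\item A set defined by a first order formula over the reals is semialgebraic. Its
complexity is bounded in terms of the number of variables and the number and
degrees of the polynomials in the formula.
\item Semialgebraic maps do not increase dimension. If $A$ is nonempty and
semialgebraic, then $\dim(\overline A\setminus A)<\dim A$. In particular,
$\overline A\setminus A$ has measure zero.
\item {\upshape(\L ojasiewicz inequality)} Let $\varphi_1,\varphi_2$ be
continuous semialgebraic functions on a compact semialgebraic set, with
$\varphi_1^{-1}(0)\subseteq\varphi_2^{-1}(0)$. Then
$|\varphi_2|\le c|\varphi_1|^\kappa$ for some $c,\kappa>0$.
\end{enumerate}
\end{prop}

We use the $C^2$ case of the Yomdin--Gromov algebraic lemma \cite[3.3]{Gro}; see
also \cite[Section 1.1.1 and Theorem 1]{BN}.

\begin{theorem}\label{th:YG}
Let $A\subseteq[0,1]^r$ be semialgebraic, of dimension at most $d$ and complexity
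at most $\beta$. Then $A$ is covered by the images of finitely many $C^2$ maps
$\phi:(0,1)^d\to A$ whose components have all partial derivatives of order at
most two bounded by $2$ in absolute value. The number of maps is bounded in terms
of $d$ and $\beta$.
\end{theorem}

The last fact is due to Minkowski and Radon \cite[\S34]{BoF}.

\begin{prop}\label{prop:centroid}
Let $K\subset\RR^n$ be a bounded convex set with nonempty interior and centroid
$\bar s$. Then $\bar s-(s-\bar s)/n\in\overline K$ for all $s\in K$.
Consequently, an affine function $\ell$ that is nonnegative on $K$ satisfies
$\ell\le(n+1)\ell(\bar s)$ on $K$.
\end{prop}

\end{document}
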